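\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Explicit Compressed Sensing Matrices with Almost $2k$ Rows:
Quasi-Polynomial Conditioning and $\ell_q$ Recovery at Inverse
Polylogarithmic Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $O(k)$ Gaussian measurements, $\ell_q$ minimization recovers all
$k$-sparse vectors in $\R^n$ for $q$ of order $1/\log(n/k)$, and this
order is optimal. We give a deterministic polynomial time construction
whose exponent is a fixed power of the optimal one. For $0<\eps\le1$ and
$(2+\eps)k\le n$, the matrix has at most $(2+\eps)k$ rows, and recovery
is exact and stable for all $q\le c\eps^3/\log^5(n/(\eps k))$. The main
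step is an elementary construction of matrices with at most $(1+\eps)s$
rows in which any $s$ of the $n$ columns have condition number at most
$\exp(C\eps^{-1}\log^2n\log^2(2s))$. For Vandermonde matrices this
number is exponential in $s$ once $n/s$ is large. Exact rational data
can be decoded in polynomial time. For noisy data we bound the error of
the $\ell_q$ minimizer, but do not give an efficient algorithm.
\end{abstract}

\section{Introduction}

Let $\Phi$ be a real $m\times n$ matrix and let $b=\Phi x$, where $x$ is
$k$-sparse, that is, the number $\|x\|_0$ of its nonzero entries is at
most $k$. If $2k\le n$, at least $2k$ rows are needed for $b$ to
determine every such $x$. One way to approach this limit is to choose
$q\in(0,1)$ and solve
\begin{equation}
x^{(q)}\in\arg\min\{\|z\|_q\mid \Phi z=b,\ z\in\R^n\}.\label{lq}
\end{equation}
If (\ref{lq}) recovers all $k$-sparse vectors for one exponent, it does
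so for all smaller ones \cite{GN07}. So each matrix has a threshold
exponent $q_0$. A large $q_0$ is desirable, because the constants in the
error estimates grow exponentially in $1/q$. The threshold is usually
estimated through the following quantity \cite{CT05}.

\begin{defi}
The restricted isometry constant (RIC) $\delta_s$ of $\Phi$ is the
maximum of $\big|\|\Phi x\|_2^2-1\big|$ over all $s$-sparse $x$ with
$\|x\|_2=1$.
\end{defi}

Hsia and Sheu \cite{HS13} proved that $\delta_{2k}\le1/2$ gives
$q_0\ge0.9181$. The sharp relation between $\delta_{2k}$ and $q_0$ is
now known \cite{DG09,CZ14,ZL19}. The best order of $q_0$ for a given
number of rows is also known.

\begin{theorem}[\cite{CS08}]\label{thm:CS}
If $m\ge Ck(1+q\log(n/k))$ and $\Phi$ is Gaussian, then with high
probability (\ref{lq}) recovers every $k$-sparse vector.
\end{theorem}

\begin{theorem}[{\cite[Lemma 2.4]{FPRU10}}]\label{thm:FPRU}
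Let $m,k<n$ with $k$ even. If (\ref{lq}) recovers every $k$-sparse
vector, then $m\ge qk\log(n/(2k))/(2\log9)$.
\end{theorem}

Thus a quasi-norm with $q$ of order $1/\log(n/k)$ removes the
logarithmic oversampling that $\ell_1$ minimization requires. These
results do not exhibit a matrix with this property. The explicit
matrices with small RIC \cite{D07,BDFKK11,KM26} need polynomially more
than $k$ rows; the recent construction of K\"ummerle and Mixon
\cite{KM26} needs $k^{3/2+o(1)}$. Constructions from expander graphs
\cite{BGIKS08,GLR10,GUV09} need fewer. But all of these matrices allow
$\ell_1$ recovery, so by Theorem \ref{thm:FPRU} they cannot have $O(k)$
rows when $n/k\to\infty$.

The classical explicit matrices with $O(k)$ rows are of Vandermonde
type. Their worst submatrices are exponentially ill conditioned
\cite{M15,P16}, and for equispaced nodes $q_0=O(\log k/k)$; see Remark
\ref{rem:V}. The same difficulty arises for erasure codes over the real
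numbers. Random codes are numerically stable \cite{CD05,FM12}, whereas
the explicit codes of \cite{RT22}, which have the least possible
redundancy, have the bound $n^{s+O(1)}$ on the condition number for $s$
erasures. Already for $n=k^2$, we know of no earlier explicit family
with $O(k)$ rows for which $q_0\ge k^{-o(1)}$, or for which all sets of
$2k$ columns have condition number $\exp(k^{o(1)})$.

We construct such families. Let $0<\eps\le1$. Theorem \ref{thm:cond}
gives explicit matrices with at most $(1+\eps)s$ rows in which any $s$
columns have condition number at most
\[
\exp\big(C\eps^{-1}\log^2n\,\log^2(2s)\big).
\]
Theorem \ref{thm:ratio} gives a bound of the same kind, in the $\ell_1$
norm, that depends only on $\eps$ and $n/s$. For $(2+\eps)k\le n$,
Theorem \ref{thm:main} then gives explicit matrices with
\[
m\le(2+\eps)k\qquad\hbox{and}\qquad
q_0\ge\frac{c\,\eps^3}{\log^5(n/(\eps k))}.
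\]
For fixed $\eps$, only the power of the logarithm separates this from
the limit in Theorem \ref{thm:FPRU}.

The main tool is an inequality, proved in Section 2, for a matrix $A$
built by repeated doubling. It says that the first $(1+\eps)\|x\|_0$
entries of $Ax$ control all its entries up to a factor $4m^2$. This
factor does not grow with the number of doublings, because a diagonal
matrix of polynomially decaying weights suppresses the error left by
each of them.

Several ingredients have earlier sources. The inequality has the shape
of Tur\'an's power sum inequalities \cite{T84}. The doubling step uses a
quantitative real version of the rank condition for digital
$(0,2)$-sequences \cite{S67}. Matrices with that condition are also
called universally decodable, and were applied to numerically stable
coding in \cite{RTV19}. The passage from $n$ to $n/s$ adapts the
distance amplification of Alon, Edmonds and Luby \cite{AEL95} and uses
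Tanner codes over $\R$, as in \cite{GLR10}.

Throughout, $\log$ is the natural logarithm, and $c,C$ are positive
absolute constants that may change from line to line. We assume that
$1/\eps$ is an integer, which affects only $c$ and $C$ in the
conditioning bounds and exponents. A matrix is \emph{explicit} if it has
rational entries and a deterministic algorithm computes it in time
polynomial in its dimensions and $1/\eps$.

\section{A Key Inequality}

For integers $a,j\ge0$ with binary digits $a_i,j_i$, let
$\chi_j(a)=(-1)^{\sum_ia_ij_i}$ be the Walsh functions. Put
$\mathcal W_s=\mathrm{span}\{\chi_0,\dots,\chi_{s-1}\}$ and
$\mathcal W_0=\{0\}$. Extrapolation in $\mathcal W_s$ loses only a
linear factor.

\begin{lemma}\label{lem:walsh}
Let $s\ge1$, let $f\in\mathcal W_s$, and let $I$ consist of $s$
consecutive nonnegative integers. Then
\[
\sup_{a\ge0}|f(a)|\le s\max_{a\in I}|f(a)|.
\]
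The same bound holds for each Walsh coefficient of $f$.
\end{lemma}
\begin{proof}
We use induction on $s$. Let $M=\max_I|f|$, and write $s=2^l+r$ with
$0\le r<2^l$. Then
\[
f=f_0+\chi_{2^l}f_1,\qquad f_0\in\mathcal W_{2^l},\quad
f_1\in\mathcal W_r.
\]
The functions $f_0$ and $f_1$ have period $2^l$, while
$\chi_{2^l}(a+2^l)=-\chi_{2^l}(a)$. If $a$ is one of the first $r$
points of $I$, then $a+2^l\in I$, and so
\[
|f_1(a)|=\tfrac12|f(a)-f(a+2^l)|\le M.
\]
Hence $\sup|f_1|\le rM$, by induction if $r\ge1$ and trivially if $r=0$.
Since $I$ contains a full period of $f_0$, we get
$\sup|f_0|\le(1+r)M$. Therefore $\sup|f|\le(1+2r)M\le sM$. Finally, the
$j$th coefficient of $f$ is the average of $f\chi_j$ over
$\{0,\dots,2^{l+1}-1\}$.
\end{proof}

Fix $m\ge2$, and let $H$ be the $m\times m$ matrix with entries
$H_{aj}=\chi_{j-1}(a-1)$. For $y\in\R^m$ and a real number $\rho\ge0$,
let $y_{\le\rho}$ be the vector obtained by setting $y_a=0$ for all
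$a>\rho$, and let $y_{>\rho}=y-y_{\le\rho}$. The next lemma merges two
vectors that are concentrated on their first entries.

\begin{lemma}\label{lem:merge}
Let $u,v\in\R^m$, and let $\rho_0,\rho_1\ge0$ with $\rho_0+\rho_1\le m$.
Put $y=u+Hv$ and
$\tau=\max\{\|u_{>\rho_0}\|_\infty,\|v_{>\rho_1}\|_\infty\}$. Then
\[
\max\{\|u\|_\infty,\|v\|_\infty\}\le
m\|y_{\le\rho_0+\rho_1}\|_\infty+2m^2\tau.
\]
\end{lemma}
\begin{proof}
Let $s_i=\lfloor\rho_i\rfloor$, $u'=u_{\le s_0}$, $v'=v_{\le s_1}$ and
$y'=u'+Hv'$. Since $\|y-y'\|_\infty\le2m\tau$,
\[
M:=\|y'_{\le s_0+s_1}\|_\infty\le\|y_{\le\rho_0+\rho_1}\|_\infty+2m\tau.
\]
In the positions $s_0+1,\dots,s_0+s_1$ we have $y'=Hv'$. Lemma
\ref{lem:walsh} gives $\|v'\|_\infty\le s_1M$ and
$\|Hv'\|_\infty\le s_1M$; both are trivial if $s_1=0$. If $s_0=0$, then
$u'=0$. Otherwise $\|u'\|_\infty\le(1+s_1)M\le mM$. The remaining
entries of $u$ and $v$ are bounded by $\tau$.
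\end{proof}

The merged vector is no longer concentrated on its first entries. To
restore this property we use the weights
\[
W_\gamma=\mathrm{diag}(1,2^{-\gamma},\dots,m^{-\gamma}).
\]

\begin{lemma}\label{lem:weight}
Let $\delta,\gamma>0$. If $\|y\|_\infty\le K\|y_{\le\rho}\|_\infty$,
then $z=W_\gamma y$ satisfies
\[
\|z_{>(1+\delta)\rho}\|_\infty\le K(1+\delta)^{-\gamma}\|z\|_\infty.
\]
\end{lemma}
\begin{proof}
If $\rho<1$, then $y=0$. Otherwise the left side is at most
$((1+\delta)\rho)^{-\gamma}\|y\|_\infty$, and
$\|z\|_\infty\ge\rho^{-\gamma}\|y_{\le\rho}\|_\infty$.
\end{proof}

We can now define the matrix. Given $m,n\ge2$ and $\eps$, put
\[
L=\lceil\log_2n\rceil,\qquad\delta=\frac{\eps}{2L},\qquad
\gamma=\delta^{-1}\lceil\log_2(16m^4)\rceil.
\]
Then $\gamma$ is an integer, and
\begin{equation}
(1+\delta)^L\le e^{\eps/2}\le1+\eps,\qquad(1+\delta)^\gamma\ge16m^4.
\label{param}
\end{equation}
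Define $m\times2^l$ matrices $A_l$ by
\begin{equation}
A_0=(1,0,\dots,0)^T,\qquad
A_{l+1}=\big[\,W_\gamma A_l\quad HW_\gamma A_l\,\big].\label{rec}
\end{equation}
Let $A(m,n,\eps)$ consist of the first $n$ columns of $A_L/(2^Lmn)$. Our
key inequality is (\ref{key:1}) below.

\begin{lemma}\label{lem:key}
The matrix $A=A(m,n,\eps)$ is explicit, and its entries are at most
$1/(mn)$ in absolute value. If $x\in\R^n$ and
$\rho=(1+\eps)\|x\|_0\le m$, then
\begin{align}
\|Ax\|_\infty&\le4m^2\,\|(Ax)_{\le\rho}\|_\infty,\label{key:1}\\
\|x\|_1&\le\exp\big(C\eps^{-1}\log^2n\log^2m\big)\,
\|(Ax)_{\le\rho}\|_\infty.\label{key:2}
\end{align}
\end{lemma}
\begin{proof}
Since $\sum_aa^{-\gamma}\le2$, the entries of $A_l$ are bounded by
$2^l$. They have the common denominator $(m!)^{\gamma l}$, so
(\ref{rec}) is evaluated in polynomial time.

We claim that for $x\in\R^{2^l}$ with
$\sigma:=(1+\delta)^l\|x\|_0\le m$,
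\begin{equation}
\|A_lx\|_\infty\le4m^2\|(A_lx)_{\le\sigma}\|_\infty,\qquad
\|x\|_\infty\le(2m^{\gamma+1})^l\|(A_lx)_{\le\sigma}\|_\infty.
\label{ind}
\end{equation}
This is clear for $l=0$. Assume it for $l$, and let
$x=(x',x'')\in\R^{2^l}\times\R^{2^l}$ satisfy
$\sigma=(1+\delta)^{l+1}\|x\|_0\le m$. Put
\[
u=W_\gamma A_lx',\quad v=W_\gamma A_lx'',\quad y=A_{l+1}x=u+Hv,\quad
Z=\max\{\|u\|_\infty,\|v\|_\infty\}.
\]
Let $\rho_0=(1+\delta)^{l+1}\|x'\|_0$ and
$\rho_1=(1+\delta)^{l+1}\|x''\|_0$, so that $\rho_0+\rho_1=\sigma$. By
the induction hypothesis, Lemma \ref{lem:weight} and (\ref{param}),
\[
\max\{\|u_{>\rho_0}\|_\infty,\|v_{>\rho_1}\|_\infty\}
\le\frac{4m^2}{16m^4}Z=\frac{Z}{4m^2}.
\]
Lemma \ref{lem:merge} now gives $Z\le m\|y_{\le\sigma}\|_\infty+Z/2$,
that is,
\[
Z\le2m\|y_{\le\sigma}\|_\infty.
\]
The first part of (\ref{ind}) follows because
$\|y\|_\infty\le(m+1)Z\le2mZ$. The second follows because
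\[
Z\ge m^{-\gamma}\max\{\|A_lx'\|_\infty,\|A_lx''\|_\infty\}
\ge m^{-\gamma}(2m^{\gamma+1})^{-l}\|x\|_\infty.
\]

Now take $l=L$ and extend $x\in\R^n$ by zeros. By (\ref{param}) we have
$\sigma\le\rho$, so (\ref{ind}) gives (\ref{key:1}). It also gives
(\ref{key:2}) with the factor $2^Lmn^2(2m^{\gamma+1})^L$. The logarithm
of this factor is $O(L\gamma\log m)=O(\eps^{-1}\log^2n\log^2m)$.
\end{proof}

\section{Main Results}

For $r\in\{1,2\}$ and $\Lambda\ge0$, we say that $\Phi$ is
\emph{$(s,\Lambda)$-conditioned in $\ell_r$} if
\[
\|\Phi x\|_r\le\|x\|_r\ \hbox{ for all }x,\qquad
\|\Phi x\|_r\ge e^{-\Lambda}\|x\|_r\ \hbox{ for all $s$-sparse }x.
\]
For $r=2$, any $s$ columns then have condition number at most
$e^\Lambda$, and $\delta_s\le1-e^{-2\Lambda}$.

\begin{theorem}\label{thm:cond}
Let $n\ge2$, $1\le s\le n$ and $0<\eps\le1$. There is an explicit matrix
with $n$ columns and at most $(1+\eps)s$ rows that is
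$(s,\Lambda)$-conditioned in both $\ell_1$ and $\ell_2$, with
\[
\Lambda=C\eps^{-1}\log^2n\,\log^2(2s).
\]
\end{theorem}
\begin{proof}
Take the first $\lfloor(1+\eps)s\rfloor$ rows of $A(2s,n,\eps)$. The
upper bounds follow from the size of the entries. The lower bounds
follow from (\ref{key:2}), since $\|x\|_r\le\|x\|_1$ and
$\|y\|_\infty\le\|y\|_r$.
\end{proof}

\begin{remark}
The null space of this matrix $\Phi$ is a real code of dimension at
least $n-(1+\eps)s$. Suppose that the entries of a codeword $h$ on a set
$T$ with $|T|\le s$ are erased. They are found from
$\Phi h_T=-\Phi h_{T^c}$ by least squares, and errors in $h_{T^c}$ are
amplified by at most $e^\Lambda$. Also, $s$ need not be known in
advance. For every $s\le n$, the first $\lfloor(1+\eps)s\rfloor$ rows of
the single matrix $A(2n,n,\eps)$ are
$(s,C\eps^{-1}\log^4n)$-conditioned.
\end{remark}

Next we replace $\log n$ by $\log(n/s)$. Two known facts about expanders
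are needed.

\begin{lemma}[{\cite{GG81}; see \cite[Theorem 8.2]{HLW06}}]\label{lem:GG}
Let $V$ be a perfect square and $d$ a power of $8$. In time polynomial
in $V$ and $d$ one can construct a symmetric stochastic $V\times V$
matrix $P$ such that $dP$ has integer entries and
\[
\|Pf-\bar f\mathbf1\|_2\le d^{-1/20}\|f\|_2\quad\hbox{for all }f\in\R^V,
\]
where $\bar f$ is the mean of the entries of $f$.
\end{lemma}

Here $dP$ is a power of the adjacency matrix of the $8$-regular Margulis
graph. The nontrivial eigenvalues of that graph are at most
$5\sqrt2<8^{19/20}$ in absolute value.

\begin{lemma}[\cite{GUV09,BGIKS08}]\label{lem:GUV}
There is an absolute constant $d_0$ with the following property. For
$d\ge d_0$ and $2d\le B\le d^2$ there is an explicit matrix $E$, with
$B$ columns and at most $d$ rows, such that for all $h\in\R^B$ and
$|T|\le d^{39/40}$,
\[
\|Eh\|_1\le\|h\|_1,\qquad
\|h_T\|_1\le\tfrac14\|h\|_1+\tfrac54\|Eh\|_1.
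\]
\end{lemma}
\begin{proof}
Let $K=2\lfloor d^{39/40}\rfloor$. By \cite[Theorem 1.3]{GUV09} there is
an explicit bipartite graph with $B$ left vertices, left degree
$D=O((\log B\log K)^{101})$ and at most $D^2K^{1.01}$ right vertices, in
which each set $S$ of at most $K$ left vertices has at least $0.9D|S|$
neighbors. For large $d$ we have $D^2K^{1.01}\le d$. Let $E$ be the
adjacency matrix divided by $D$. By \cite[Theorem 13.11]{FR13},
expansion by a factor $(1-\theta)D$ on sets of size at most $K$, with
$\theta<1/6$, implies
\[
(1-4\theta)\|h_T\|_1\le2\theta\|h_{T^c}\|_1+\|Eh\|_1
\quad\hbox{for }|T|\le K/2.
\]
Take $\theta=1/10$ and add $2\theta\|h_T\|_1$ to both sides.
\end{proof}

\begin{theorem}\label{thm:ratio}
Let $n\ge2$, $1\le s\le n$ and $0<\eps\le1$. There is an explicit matrix
with $n$ columns and at most $(1+\eps)s$ rows that is
$(s,\Lambda)$-conditioned in $\ell_1$, with
\[
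\Lambda=C\eps^{-2}\log^5\frac{2n}{\eps s}.
\]
\end{theorem}
\begin{proof}
We cut $x$ into short blocks and use Lemma \ref{lem:key} to move the
mass of each block to its first entries. An expander then distributes
these entries almost evenly among new blocks, which are measured by
Theorem \ref{thm:cond}.

\emph{Parameters.} Put $\eta=\eps/10$ and
$J=\lceil8n/(\eta s)\rceil$. Let $d$ be the least power of $8$ with
$d\ge\max\{d_0,(2J^2)^{40}\}$, and put $B=Jd$ and $\lambda=d^{-1/20}$.
Then $\log B\le C\log(2n/(\eps s))$. If $n<B$, Theorem \ref{thm:cond}
already gives the result. So assume $n\ge B$, and let $V$ be the least
perfect square with $V\ge2n/B$. Then $V\le8n/B$, and hence
\begin{equation}
Vd\le8n/J\le\eta s.\label{Vd}
\end{equation}
Put
\[
t=\big\lfloor\big((1+\eta)^2+2\eta\big)s/V\big\rfloor.
\]
Since $d/\eta\le s/V\le B/2$, we have $1\le t\le B$. Theorem
\ref{thm:cond} gives a matrix $\Psi$ with $B$ columns and at most
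$(1+\eta)t$ rows that is $(t,\Lambda_0)$-conditioned in $\ell_1$, for an
integer $\Lambda_0=O(\eta^{-1}\log^4B)$. Choose an integer
$\gamma'=O(\eta^{-2}\log^4B)$ with
\begin{equation}
(1+\eta)^{\gamma'}\ge32B^3e^{\Lambda_0}.\label{gammap}
\end{equation}
Let $P$ and $E$ be the matrices of Lemmas \ref{lem:GG} and
\ref{lem:GUV}.

\emph{Construction.} Extend $x\in\R^n$ by zeros and cut it into $V$
blocks $x^1,\dots,x^V$ of length $B/2$. Put
\[
z^i=W_{\gamma'}A(B,B/2,\eta)\,x^i\in\R^B,\qquad z=(z^1,\dots,z^V).
\]
We call the $z^i$ the left blocks of $z$. Divide each of them into $J$
consecutive groups of $d$ coordinates. From each group of the left block
$i$, send $dP_{ij}$ coordinates to the right block $j$. This partitions
the coordinates of $z$ a second time, into right blocks
$\hat z^1,\dots,\hat z^V\in\R^B$. The left block $i$ and the right block
$j$ share $BP_{ij}$ coordinates. Define
\[
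\Phi x=\tfrac13\big((\Psi\hat z^j)_j,\ (E\hat z^j)_j,\ (Ez^i)_i\big).
\]
This matrix is explicit, and $\|\Phi x\|_1\le\|z\|_1\le\|x\|_1$. By
(\ref{Vd}), its number of rows is at most
\[
(1+\eta)tV+2Vd\le(1+\eta)\big((1+\eta)^2+2\eta\big)s+2\eta s
\le(1+\eps)s.
\]

\emph{Marked coordinates.} Let $x$ be $s$-sparse. In the left block $i$,
mark the first
\[
f_i=\big\lceil(1+\eta)^2\|x^i\|_0/d\big\rceil\le J
\]
groups. Let $g$ be the restriction of $z$ to the unmarked coordinates.
By (\ref{key:1}) and Lemma \ref{lem:weight}, each unmarked entry of
$z^i$ is at most $4B^2(1+\eta)^{-\gamma'}\|z^i\|_\infty$ in absolute
value. So (\ref{gammap}) gives
\begin{equation}
\|g\|_1\le\tfrac18e^{-\Lambda_0}\|z\|_1.\label{garb}
\end{equation}
The right block $j$ contains $d(Pf)_j$ marked coordinates. Let
$X=\{j\mid(Pf)_j>\bar f+1\}$. By Lemma \ref{lem:GG},
\begin{equation}
|X|\le\lambda^2\|f\|_2^2\le\lambda^2J^2V.\label{X}
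\end{equation}

\emph{Right blocks outside $X$.} If $j\notin X$, then by (\ref{Vd})
\[
d(Pf)_j\le d\bar f+d\le(1+\eta)^2s/V+2d
\le\big((1+\eta)^2+2\eta\big)s/V.
\]
Thus $\hat z^j-\hat g^j$ is $t$-sparse, where $\hat g^j$ is the $j$th
right block of $g$. It follows that
$\|\hat z^j\|_1\le
e^{\Lambda_0}\|\Psi\hat z^j\|_1+2e^{\Lambda_0}\|\hat g^j\|_1$. Summing
and using (\ref{garb}),
\begin{equation}
\sum_{j\notin X}\|\hat z^j\|_1\le
e^{\Lambda_0}\sum_j\|\Psi\hat z^j\|_1+\tfrac14\|z\|_1.\label{good}
\end{equation}

\emph{Right blocks in $X$.} Put $\mu=2\lambda J$, so that
$\mu B=2J^2d^{19/20}\le d^{39/40}$. We claim that each coordinate in a
right block of $X$ can be assigned to one of the two blocks containing
it, in such a way that no block receives more than $\mu B$ coordinates.

Let $\emptyset\ne Y\subseteq X$. By Lemma \ref{lem:GG} and (\ref{X}),
\[
\|P\mathbf1_Y\|_2^2\le\big(|Y|/V+\lambda^2\big)|Y|\le\mu^2|Y|.
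\]
Call the left block $i$ heavy if it shares more than $\mu B$ coordinates
with the blocks in $Y$, that is, if $(P\mathbf1_Y)_i>\mu$. The number of
coordinates shared by $Y$ and the heavy blocks is
\[
B\sum_{i\ \mathrm{heavy}}(P\mathbf1_Y)_i
\le B\mu^{-1}\|P\mathbf1_Y\|_2^2\le\mu B|Y|.
\]
So some $j\in Y$ shares at most $\mu B$ coordinates with heavy blocks.
Assign these coordinates to $j$, assign the other coordinates of $j$ to
their left blocks, and delete $j$ from $Y$. Start with $Y=X$ and repeat
until $Y$ is empty. When a left block first receives a coordinate, it
shares at most $\mu B$ coordinates with the current set $Y$, and it can
receive only these. This proves the claim.

Apply Lemma \ref{lem:GUV} in each of the $2V$ blocks, with $T$ the set
of coordinates assigned to that block. Every coordinate lies in two
blocks, so
\begin{equation}
\sum_{j\in X}\|\hat z^j\|_1\le\tfrac12\|z\|_1
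+\tfrac54\Big(\sum_j\|E\hat z^j\|_1+\sum_i\|Ez^i\|_1\Big).\label{bad}
\end{equation}

Adding (\ref{good}) and (\ref{bad}) gives
$\|z\|_1\le15e^{\Lambda_0}\|\Phi x\|_1$. On the other hand,
(\ref{key:2}) applied to each block gives
$\|x\|_1\le B^{\gamma'}\exp(C\eta^{-1}\log^4B)\|z\|_1$. Together these
prove the theorem with $\Lambda=O(\eta^{-2}\log^5B)$.
\end{proof}

We now turn to $\ell_q$ minimization. At an order slightly above $2k$,
the admissible exponent depends only on the logarithm of the condition
number. This observation goes back to \cite{C07,FL09}. We need it in the
following $\ell_1$ form.

\begin{lemma}\label{lem:nsp}
Let $0<\alpha\le1$ and $s=\lfloor(2+\alpha)k\rfloor<n$. Suppose that
$\Phi$ is $(s,\Lambda)$-conditioned in $\ell_1$ and that
$0<q\le\alpha/(3\Lambda+3)$. Then for all $h\in\R^n$ and $|T|\le k$,
\[
\|h_T\|_q^q\le(1+\alpha)^{-1/2}\|h_{T^c}\|_q^q
+\sqrt2\,k^{1-q}\|\Phi h\|_1^q.
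\]
\end{lemma}
\begin{proof}
We may assume that $|h_1|\ge|h_2|\ge\cdots$ and $T=\{1,\dots,k\}$. Put
$Q=\|h_{T^c}\|_q^q$ and $K=(1+\alpha)k$. Since $s+1-k>K$, we have
$|h_{s+1}|^q\le Q/K$, and therefore
\[
\|h_{>s}\|_1\le|h_{s+1}|^{1-q}Q\le K(Q/K)^{1/q}.
\]
By H\"older's inequality and the hypothesis on $\Phi$,
\[
k\big(\|h_T\|_q^q/k\big)^{1/q}\le\|h_{\le s}\|_1
\le e^\Lambda\big(\|\Phi h\|_1+\|h_{>s}\|_1\big)
\le e^\Lambda\|\Phi h\|_1+2ke^\Lambda(Q/K)^{1/q}.
\]
Divide by $k$, take $q$th powers and use $(a+b)^q\le a^q+b^q$. This
gives
\[
\|h_T\|_q^q\le e^{q\Lambda}k^{1-q}\|\Phi h\|_1^q
+\frac{(2e^\Lambda)^q}{1+\alpha}\,Q.
\]
Finally, $(2e^\Lambda)^q\le e^{\alpha/3}\le\sqrt{1+\alpha}\le\sqrt2$.
\end{proof}

Let $\sigma_k(x)_q=\min_{\|z\|_0\le k}\|x-z\|_q$. Our main recovery
result is the following.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $0<\eps\le1$ and $(2+\eps)k\le n$. There is an explicit
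matrix $\Phi$, with $n$ columns and at most $(2+\eps)k$ rows, for which
the following holds whenever
\begin{equation}
0<q\le c\max\left\{\frac{\eps^3}{\log^5(n/(\eps k))},\
\frac{\eps^2}{\log^2n\,\log^2(2k)}\right\}.\label{q0}
\end{equation}
Every $k$-sparse $x$ is the unique solution of (\ref{lq}) with
$b=\Phi x$. More generally, let $x\in\R^n$ be arbitrary, let
$\|\Phi x-b\|_1\le\zeta$, and let $x^{(q)}$ minimize $\|z\|_q$ subject
to $\|\Phi z-b\|_1\le\zeta$. Then
\begin{equation}
\|x-x^{(q)}\|_q^q\le\frac{C}{\eps}
\big(\sigma_k(x)_q^q+k^{1-q}\zeta^q\big).\label{stab}
\end{equation}
\end{theorem}
\begin{proof}
Let $\alpha=\eps/3$ and $s=\lfloor(2+\alpha)k\rfloor$. Apply Theorem
\ref{thm:cond} or Theorem \ref{thm:ratio}, whichever gives the smaller
$\Lambda$, with $\eps/4$ in place of $\eps$. The number of rows is at
most $(1+\eps/4)(2+\eps/3)k\le(2+\eps)k$. If $c$ is small enough,
(\ref{q0}) implies $q\le\alpha/(3\Lambda+3)$.

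Let $h=x^{(q)}-x$, and let $T$ index the $k$ largest entries of $x$ in
absolute value. From $\|x^{(q)}\|_q\le\|x\|_q$ and the triangle
inequality for $\|\cdot\|_q^q$,
\[
\|h_{T^c}\|_q^q\le\|h_T\|_q^q+2\sigma_k(x)_q^q.
\]
Since $\|\Phi h\|_1\le2\zeta$, Lemma \ref{lem:nsp} gives
\[
\|h_T\|_q^q\le\theta\|h_{T^c}\|_q^q+3k^{1-q}\zeta^q,\qquad
\theta=(1+\alpha)^{-1/2}.
\]
Combining the two inequalities,
\[
\|h\|_q^q\le\frac{4\sigma_k(x)_q^q+6k^{1-q}\zeta^q}{1-\theta}.
\]
As $1-\theta\ge\alpha/4$, this is (\ref{stab}). Exact recovery is the
case $\zeta=0$ and $\sigma_k(x)_q=0$.
\end{proof}

\begin{remark}
For fixed $\eps$ and the largest $q$ in (\ref{q0}), taking $q$th roots
in (\ref{stab}) gives an error constant that is quasi-polynomial in
$n/k$. By Theorem \ref{thm:FPRU}, the power $5$ in (\ref{q0}) cannot be
replaced by any power below $1$. We have not optimized the absolute
constants, and those coming from Theorem \ref{thm:ratio} are very large.
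\end{remark}

\begin{remark}\label{rem:V}
For comparison, consider the Vandermonde matrix $(i^{a-1})$ with
$a\le m$ and $i\le n$, where $2\le k\le m<n$. Its null space contains
the vector $h$ with entries $h_{j+1}=(-1)^j\binom mj$. Let $T$ index the
at most $k$ entries with $|j-m/2|<k/2$. The largest of them is at least
$2^m/(m+1)$ in absolute value. By Hoeffding's inequality, each entry
outside $T$ is at most $2^me^{-k^2/(2m)}$. Hence
$\|h_{T^c}\|_q\le\|h_T\|_q$ as soon as $q\ge4m\log(m+1)/k^2$, and then
$h_T$ is not the unique solution of (\ref{lq}). With $m=O(k)$ this gives
$q_0=O(\log k/k)$. For $n=k^2$ and fixed $\eps$, Theorem \ref{thm:main}
gives $q_0$ of order at least $1/\log^4k$.
\end{remark}

Because the matrices are well conditioned, we are free to change the
last digits of their entries. This can be used to solve (\ref{lq})
efficiently when the data are exact.

\begin{theorem}\label{thm:exact}
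The matrix in Theorem \ref{thm:main} can be chosen so that its entries
have $O(\eps^{-1}\log^4n)$ bits, and so that every $k$-sparse
$x\in\mathbb Q^n$ is computed from the exact value of $\Phi x$ in
deterministic polynomial time.
\end{theorem}
\begin{proof}
Let $\Phi$ be the $m\times n$ matrix used above, which is
$(s,\Lambda)$-conditioned in $\ell_1$. Note that $m\ge s\ge2k$. Take a
prime $p\in(n,2n]$ and an integer $N\ge2mpe^\Lambda$ with
$\log N=O(\Lambda+\log n)$. Choose integers $G_{ai}$ with
\[
|G_{ai}-N\Phi_{ai}|\le p,\qquad G_{ai}\equiv i^{a-1}\pmod p.
\]
The $\ell_1$ operator norm of $G/N-\Phi$ is at most $e^{-\Lambda}/2$. So
$G/(2N)$ is $(s,\Lambda+2)$-conditioned in $\ell_1$, and the proof of
Theorem \ref{thm:main} applies to it.

We decode by $p$-adic lifting, as in \cite{Dix82}. After multiplying by
a common denominator, we may assume that $Gx$ is an integer vector.
Modulo $p$, the matrix $G$ is a Vandermonde matrix in which any $2k$
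columns are independent. Hence no denominator of $x$ is divisible by
$p$: otherwise some $p^jx$ with $j\ge1$ would reduce to a nonzero
$k$-sparse null vector modulo $p$. The Berlekamp--Massey decoder
\cite{Mas69} finds the residue $x^0\in\{0,\dots,p-1\}^n$ of $x$ from
$Gx$ modulo $p$. The vector $(x-x^0)/p$ is supported in the support of
$x$, and its image under $G$ is a known integer vector, so we can repeat
the step. By Cramer's rule the entries of $x$ have polynomial bit
length. Each nonzero entry therefore produces a nonzero digit within
polynomially many steps. This determines the support of $x$, and $x$ is
then found by solving a linear system.
\end{proof}

\section{Conclusion}

The recursion (\ref{rec}) gives explicit matrices with at most
$(1+\eps)s$ rows in which, for fixed $\eps$, all sets of $s$ columns
have quasi-polynomial condition number. Combined with expanders, it
gives explicit matrices with at most $(2+\eps)k$ rows for which $\ell_q$
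minimization stably recovers all $k$-sparse vectors when
$q\le c\eps^3/\log^5(n/(\eps k))$. Two questions are left open. The
first is whether explicit matrices with $O(k)$ rows can reach the
optimal order $1/\log(n/k)$. The second is whether the bound
(\ref{stab}) can be attained in polynomial time, since the decoder of
Theorem \ref{thm:exact} does not tolerate noise.

\end{document}
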